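# A Direct Proof of the Hochbaum–Shanthikumar Theorem on Convex Separable Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable convex function, given by an evaluation oracle, is to be minimized subject to $A\mathbf x\ge\mathbf b$. The matrix $A$ is integral, has $n$ columns, and has subdeterminants at most $\Delta$ in absolute value. A cube of side $B$ is known to contain an optimal solution. Hochbaum and Shanthikumar showed that, for $B\ge4\epsilon$, at most $\log_2(B/2\epsilon)$ linear programs in $8n^2\Delta$ variables yield a feasible point within $\epsilon$ of a continuous optimum. For $B\ge 4n\Delta$, at most $\log_2(B/2n\Delta)$ such programs and one 0–1 linear program yield an integer optimum. We give a short, self-contained proof of both results with the same bounds. The original proof links the solution of each linear program to the optimum through an auxiliary integer program. We compare the two points directly. One statement then replaces four proximity theorems, serves both problems, and halves the proximity radius.

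**Key Words and Phrases:** Separable convex optimization, proximity, scaling, subdeterminants

## 1. Introduction

We study the problem $\operatorname{Min}\{\sum_{i=1}^n f_i(x_i)\mid A\mathbf x\ge\mathbf b\}$, in real or in integer variables. Each $f_i:\mathbb R\to\mathbb R$ is convex; concave maximization is the same problem with the sign changed. The matrix $A$ is an $m\times n$ integer matrix, $\mathbf b$ is an integer vector, and the integer $\Delta\ge1$ bounds the absolute values of the subdeterminants of $A$. We assume that a given cube of side $B$ contains an optimal solution, unless the problem is infeasible.

Hochbaum and Shanthikumar [9] reduced this problem to a logarithmic number of linear programs, followed in the integer case by one linear integer program. Our aim is a simpler proof of their reduction. It has three parts:

1. a standard lemma on rounding a vector, which does not involve the objective (Lemma 3.1);
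2. a direct comparison of the solution of a linear program with an arbitrary feasible point of its box (Theorem 3.2);
3. one halving loop for both the real and the integer problem (Algorithm 4.1).

The second part is the new one. The only outside facts used in the proof are Cramer's rule and the existence of a vertex in a nonempty polytope.

### 1.1 Literature Review

The scaling scheme used here is that of [9]; see also the survey [8]. Its linear programs are the classical formulation of a piecewise linear objective [4]. Lemma 3.1 is the rounding argument of Cook, Gerards, Schrijver and Tardos [2], with the signs of the coordinates included as in Granot and Skorin-Kapov [6]. The underlying decomposition goes back to Rockafellar [13].

The analysis in [9] rests on the exchange inequality
$$F(\mathbf x+\mathbf h)+F(\mathbf y-\mathbf h)\le F(\mathbf x)+F(\mathbf y),$$
valid for separable convex $F$ when $\mathbf h$ lies coordinatewise between $\mathbf 0$ and $\mathbf y-\mathbf x$. It gives proximity between the real and integer minimizers of one objective. Hemmecke, Köppe and Weismantel [7, Theorem 3.14] give a compact proof of that proximity. Eisenbrand et al. [5, Section 3.5] develop it into a scaling algorithm whose subproblems are integer programs.

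The reduction to linear programs, however, involves two objectives: $F$ and its interpolant on a grid. These agree in general only at grid points. So [9] introduces the best feasible grid point, bounds its distance from each of the two minimizers, and adds the bounds (Theorems 3.3, 3.5, 3.7 and 3.8 there). The shortest account of this method known to us is in the recent paper of Cui, Li and Miao [3, Lemmas 2.2 and 3.2, Proposition 3.1], written for quadratic objectives. It also passes through a shared integer optimum.

That detour requires a feasible grid point, and there may be none: take the constraint $x_1=1$ and the grid of even integers. The proofs of Theorems 3.7 and 3.8 in [9] do not treat this case. The proof below uses no such point.

Our comparison of marginal costs has precedents. Minoux's algorithm for convex flows [12] prices an arc by a difference of its cost over one scaling step, and Végh [15] uses the derivative one step away. First-order comparisons along circuits appear in Karzanov and McCormick [11] and in [3, Lemma 4.1]. We have not seen such a comparison used to remove the auxiliary integer program from the reduction of [9]. Chubanov [1] also uses linear programming as a subroutine, but measures accuracy in the objective value rather than in the solution.

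### 1.2 A Complexity Model

We count arithmetic operations, and an oracle returns values of the $f_i$. A feasible point is *$\epsilon$-accurate* if some optimal solution is within $\epsilon$ of it in the $\ell_\infty$ norm.

As in [9], $T(n,m,\Delta)$ is the time needed to solve
$$\operatorname{Min}\{\mathbf c\mathbf z\mid A\mathbf z\ge\mathbf b,\ \mathbf 0\le\mathbf z\le\mathbf 1\}$$
for arbitrary $\mathbf b$ and $\mathbf c$, and $TI(n,m,A)$ is the time needed when $\mathbf z$ must be integer. The work of writing a program down is included in these terms. The matrix $A^k$ consists of $k$ copies of each column of $A$. Its subdeterminants are also bounded by $\Delta$.

### 1.3 Overview of the Proof

The algorithm solves a linear program on a box divided by a grid of mesh $s$. It then centers a box of half the size near the solution and repeats. We must show that an optimum lies within $n\Delta s$ of that solution.

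The idea is to move the two points by unequal amounts. The optimum moves toward the solution of the linear program by a whole multiple of $s$ in each coordinate. The solution of the linear program moves the opposite way by an arbitrarily small amount. The small move cannot lower the linear cost, and monotonicity of differences then shows that the large move cannot raise $F$. This needs neither the exchange inequality nor the equivalence between the linear program and the minimization of an interpolant.

The results are Theorems 1.1 and 1.2 of [9], under the assumptions stated at the start of this section.

**THEOREM 1.1.** *Let $0<\epsilon\le B/4$. An $\epsilon$-accurate solution of the continuous problem can be found, or infeasibility detected, in time*
$$\log_2\frac{B}{2\epsilon}\;T(8n^2\Delta,m,\Delta).$$

**THEOREM 1.2.** *Let $B\ge4n\Delta$. The integer problem can be solved, or infeasibility detected, in time*
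$$\log_2\frac{B}{2n\Delta}\;T(8n^2\Delta,m,\Delta)+TI(4n^2\Delta,m,A^{4n\Delta}).$$

For smaller $B$, both statements hold with the logarithm replaced by 1. Section 2 defines the linear programs, Section 3 proves the proximity theorem, and Section 4 deduces the two theorems.

## 2. Problem Statement

Put $F(\mathbf x)=\sum_i f_i(x_i)$ and $P=\{\mathbf x\mid A\mathbf x\ge\mathbf b\}$. Let (RP) be the problem of minimizing $F$ over $P$, and (IP) that of minimizing it over $P\cap\mathbb Z^n$.

Write the given cube as $\boldsymbol\ell\le\mathbf x\le\boldsymbol\ell+B\mathbf 1$. For (IP) we take $\boldsymbol\ell$ integer, since rounding it up loses no integer point. If $P$ is bounded, Cramer's rule applied to its vertices provides such a cube with $B=2m\Delta\|\mathbf b\|_\infty$.

Fix a mesh $s>0$, a corner $\mathbf L\in\mathbb R^n$, and a positive integer $N$. They determine the *box* $\mathbf L\le\mathbf x\le\mathbf L+Ns\mathbf 1$. Convexity enters only through the fact that
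$$D_i(t)=f_i(t+s)-f_i(t)\quad\text{is nondecreasing in }t.\tag{2.1}$$

For $1\le i\le n$ and $0\le j<N$, introduce a variable $z_{ij}$ with cost $c_{ij}=D_i(L_i+js)$, and set
$$x_i(\mathbf z)=L_i+s\sum_j z_{ij}.$$
The linear program of the box is
$$\mathrm{LP}(\mathbf L,s):\qquad \operatorname{Min}\ \sum_{i,j}c_{ij}z_{ij}\quad\text{such that}\quad \mathbf x(\mathbf z)\in P,\quad \mathbf 0\le\mathbf z\le\mathbf 1 .$$
The condition $\mathbf x(\mathbf z)\in P$ reads $A^N\mathbf z\ge(\mathbf b-A\mathbf L)/s$, so the program is solved in time $T(nN,m,\Delta)$. It is feasible exactly when the box meets $P$.

## 3. Proximity Results

### 3.1 Preliminaries

The following lemma is the step of [2, 6] that our proof shares with the earlier ones. We include its proof for completeness.

**LEMMA 3.1.** *For every $\mathbf d\in\mathbb R^n$ there is $\mathbf w\in\mathbb Z^n$ with $\|\mathbf d-\mathbf w\|_\infty\le n\Delta$ such that each entry of $(\mathbf w,A\mathbf w)$ lies between $0$ and the corresponding entry of $(\mathbf d,A\mathbf d)$, endpoints included.*

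PROOF. Stack the identity matrix on $A$, and negate rows so that the resulting matrix $M$ satisfies $M\mathbf d\ge\mathbf 0$. Let $C=\{\mathbf v\mid M\mathbf v\ge\mathbf 0\}$. For $\mathbf v\in C$, let $V(\mathbf v)$ be the common null space of the rows of $M$ that vanish at $\mathbf v$. We show by induction on $\dim V(\mathbf v)$ that some integer vector $\mathbf w$ satisfies
$$\mathbf w\in C,\qquad \mathbf v-\mathbf w\in C,\qquad\|\mathbf v-\mathbf w\|_\infty\le\Delta\dim V(\mathbf v).$$
The case $\mathbf v=\mathbf d$ is the lemma.

If $\mathbf v=\mathbf 0$, take $\mathbf w=\mathbf 0$. Otherwise choose a vertex of the nonempty polytope $\{\mathbf u\in C\cap V(\mathbf v)\mid\mathbf 1^TM\mathbf u=1\}$. At this vertex, $n-1$ linearly independent rows of $M$ vanish. By Cramer's rule, it has a positive multiple $\mathbf u$ whose entries are, up to sign, subdeterminants of $M$. Thus $\mathbf u$ is integer and $\|\mathbf u\|_\infty\le\Delta$.

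Take the largest $\alpha\ge0$ for which $\mathbf v'=\mathbf v-\alpha\mathbf u$ lies in $C$. Every row that vanishes at $\mathbf v$ vanishes at $\mathbf v'$, and so does some row that is positive at $\mathbf u$. Hence $V(\mathbf v')\subsetneq V(\mathbf v)$. Induction gives a vector $\mathbf w'$ for $\mathbf v'$, and $\mathbf w=\mathbf w'+\lfloor\alpha\rfloor\mathbf u$ works for $\mathbf v$. □

### 3.2 The Direct Comparison

**THEOREM 3.2.** *Let $\mathbf z$ be optimal for $\mathrm{LP}(\mathbf L,s)$, and let $\mathbf x=\mathbf x(\mathbf z)$. For every point $\mathbf y$ of $P$ in the box, there is $\mathbf y'\in P$ with*
$$\mathbf y'-\mathbf y\in s\mathbb Z^n,\qquad\|\mathbf y'-\mathbf x\|_\infty\le n\Delta s,\qquad F(\mathbf y')\le F(\mathbf y).$$

PROOF. Apply Lemma 3.1 to $\mathbf d=(\mathbf y-\mathbf x)/s$, and put $\mathbf y'=\mathbf y-s\mathbf w$. Then $\|\mathbf y'-\mathbf x\|_\infty\le n\Delta s$. At both $\mathbf y'$ and $\mathbf x+s\mathbf w$, each coordinate and each row of $A$ takes a value between its values at $\mathbf x$ and $\mathbf y$. In particular, both points lie in $P$.

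For each $i$ with $w_i\ne0$, choose an index $j=j(i)$ as follows.

*If $w_i>0$*, then $x_i<y_i$, so some $z_{ij}$ is less than 1. Take the first one. All earlier ones equal 1, so $L_i+js\le x_i\le y_i'$. By (2.1),
$$f_i(y_i)-f_i(y_i')=\sum_{k=0}^{w_i-1}D_i(y_i'+ks)\ \ge\ w_ic_{ij}.$$

*If $w_i<0$*, then $x_i>y_i$, so some $z_{ij}$ is positive. Take the last one. All later ones equal 0, so $y_i'\le x_i\le L_i+(j+1)s$. By (2.1),
$$f_i(y_i)-f_i(y_i')=-\sum_{k=1}^{|w_i|}D_i(y_i'-ks)\ \ge\ w_ic_{ij}.$$

Now add $\theta w_i$ to each chosen variable $z_{i,j(i)}$. For small $\theta>0$, the variables stay in $[0,1]$, and $\mathbf x$ moves to $\mathbf x+\theta s\mathbf w\in P$. Since $\mathbf z$ is optimal, the cost does not decrease. Therefore
$$0\ \le\sum_{i:\,w_i\ne0}w_ic_{i,j(i)}\ \le\ F(\mathbf y)-F(\mathbf y').\qquad\square$$

If $\mathbf y$ is optimal for (RP), then so is $\mathbf y'$. If $\mathbf y$ is optimal for (IP) and $s$ is an integer, then so is $\mathbf y'$. In each case the radius is $n\Delta s$, compared with $2n\Delta s$ in [9, Theorems 3.7 and 3.8].

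## 4. Algorithms and Complexity

Let $N=8n\Delta$ and $\sigma=\epsilon/(n\Delta)$.

**Algorithm 4.1**

1. Set $\mathbf L=\boldsymbol\ell$ and $s=2^K\sigma$, where $K\ge0$ is the least integer with $N2^K\sigma\ge B$.
2. Solve $\mathrm{LP}(\mathbf L,s)$, and stop if it is infeasible. Let $\mathbf x=\mathbf x(\mathbf z)$ for the optimal solution $\mathbf z$ found. If $s=\sigma$, return $\mathbf x$.
3. Halve $s$. Then replace each $L_i$ by $L_i+s\lfloor(x_i-L_i)/s\rfloor-4n\Delta s$, and go to Step 2.

The floor in Step 3 keeps all evaluations of the $f_i$ on the grid $\boldsymbol\ell+\sigma\mathbb Z^n$, which is fixed in advance.

PROOF OF THEOREM 1.1. Let $s$ be the mesh after Step 3. The new box extends at least $(4n\Delta-1)s\ge2n\Delta s$ on each side of $\mathbf x$. It therefore contains the cube of radius $n\Delta(2s)$ about $\mathbf x$. In particular, only the first linear program can be infeasible, and in that case the problem is infeasible.

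Otherwise the first box contains an optimal solution. Theorem 3.2, applied with the old mesh $2s$, shows that each later box contains one as well. In the last round it gives an optimal solution within $n\Delta\sigma=\epsilon$ of the returned point $\mathbf x\in P$.

At most $K+1$ linear programs are solved, each with $nN=8n^2\Delta$ variables. If $K\ge1$, the minimality of $K$ gives $2^{K-1}\cdot8\epsilon<B$. Hence $K+1\le\max\{1,\log_2(B/2\epsilon)\}$. □

PROOF OF THEOREM 1.2. Run Algorithm 4.1 with $\epsilon=n\Delta$. Then $\sigma=1$ and every mesh is an integer, so the preceding argument applies to the optimal solutions of (IP). After at most $\max\{1,\log_2(B/2n\Delta)\}$ linear programs, we have either detected infeasibility or obtained a point $\mathbf x$. If (IP) is feasible, it has an optimal solution within $n\Delta$ of $\mathbf x$.

That solution lies in the box with $L_i=\lceil x_i\rceil-n\Delta$, $s=1$ and $N=4n\Delta$. Solve the program of this box in 0–1 variables, in time $TI(4n^2\Delta,m,A^{4n\Delta})$. If it is infeasible, so is (IP).

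Since $c_{i0}\le c_{i1}\le\cdots$, a 0–1 vector $\mathbf z$ costs at least $F(\mathbf x(\mathbf z))-F(\mathbf L)$. Equality holds when, for each $i$, the ones precede the zeros. Every integer point of the box is represented by a vector of that kind. Hence an optimal $\mathbf z$ gives an optimal solution $\mathbf x(\mathbf z)$ of (IP). □

*Remark 4.2.* Tardos's algorithm [14] makes $T(n,m,\Delta)$ polynomial in $n$, $m$ and $\log\Delta$. The bound of Theorem 1.1 is then polynomial in $n$, $m$, $\Delta$ and $\log(B/\epsilon)$. In the last step of Theorem 1.2, $N=2n\Delta$ already suffices. For fixed $n$, that step can be done by enumerating $(2n\Delta+1)^n$ points.

*Remark 4.3.* The sharper bound of [9, Theorem 4.3] for totally unimodular $A$ also follows. Suppose the linear programming algorithm returns a vertex, and take $\sigma=1$ and $N=4n$. When $\mathbf L$ and $s$ are integer, $s\mathbf z$ is a vertex of a totally unimodular system with integer right-hand side, and is therefore integer [10]. So $\mathbf x$ is integer, and after halving $s$ we may simply set $\mathbf L=\mathbf x-2ns\mathbf 1$. At $s=1$ the solution is a 0–1 vector and solves (IP). The total time is $\max\{1,\lceil\log_2(B/2n)\rceil\}\,T(4n^2,m,1)$.

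## 5. Concluding Remarks and Possible Extensions

The radius $n\Delta s$ in Theorem 3.2 cannot be lowered below $(n-1)\Delta s$. For $n\ge2$, let $P$ be the hyperplane $x_n=\Delta(x_1+\dots+x_{n-1})$, and take $\mathbf L=\mathbf 0$ and $N\ge n\Delta$. Let $f_n=0$. For $i<n$, let $f_i$ be convex with a unique minimum at $\tau\in(0,s)$ and with $f_i(0)<f_i(s)$. The linear program returns $\mathbf x=\mathbf 0$, while the unique optimum of (RP) is at distance $(n-1)\Delta\tau$. The value $\tau$ can be taken arbitrarily close to $s$.

For (IP), the proof compares values of $D_i$ at integers only. Theorem 1.2 therefore also holds for functions defined only on $\mathbb Z$ whose successive differences are nondecreasing.

As in [9], the size of the linear programs grows with $\Delta$ rather than with $\log\Delta$, and separability is essential to the argument. The present proof does not remove either restriction.
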